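# Packet Dropping as Source Coding: Sharp Heavy-Traffic Limits of Payload-Aware Trajectory Reconstruction with a Finite Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A remote tracker should know where its source is now, and should later be able to recover where it has been. We study both goals in the model of Kang, Tripathi and Brinton. Poisson samples of a Wiener process pass through a non-preemptive last-come-first-served $M/M/1/B+1$ queue, and the only control is the choice of the packet to drop on overflow. If this choice depends on timestamps alone, the reconstruction error is at least $1/(6\mu)$. We let it depend on the sample values too, let the receiver use the conditional mean, and determine the heavy-traffic optimum for every fixed buffer size. The floor disappears, although no packet is ever altered. For causal policies with unrestricted memory and average peak age at most $2/\mu+N/\lambda$, where $3\le N\le\rho=\lambda/\mu$, the least error is $2/[\pi^2\mu(\ln N+\frac12\ln\ln N+O(1))]$. For stateless policies, which see only the packets present at the overflow, and for $N=\rho^a$ with $0<a\le1$, it is asymptotic to $2\kappa(b)/(\pi^2\mu a\ln\rho)$. Here $b=1+(B-1)/a$, and $\kappa$ is an explicit integral with $\kappa(1)=2$, $\kappa(2)\approx1.313$ and $\kappa(\infty)=1$. In both classes the error can be made to vanish as $\rho\to\infty$ while the peak age tends to the value $2/\mu$ of the Keep-Fresh policy.

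## I. Introduction

Remote tracking systems serve two kinds of user. An operator wants the present state of a vehicle, a patient or a plant, and an analyst wants an accurate record of its past. The Age of Information (AoI) measures how well the first is served. For the second, Kang, Tripathi and Brinton [1] used the reconstruction error, and asked which packets a transmitter with a finite buffer should drop.

They showed that the Keep-Old and Keep-Fresh policies both have error tending to $1/(3\mu)$ in heavy traffic, where $\mu$ is the service rate. Their Inter-arrival-Aware (IaA) policy lowers the error in simulations, at some cost in age. All these policies look only at timestamps, and no such policy can have error below $1/(6\mu)$. This floor looks like a property of the link, which delivers at most $\mu$ samples per unit time.

In this paper, we show that it is a property of the policies. A buffer that forwards one packet in $\rho$ conveys about $\ln\rho$ nats by the choice of that packet, and these nats can describe the path between the delivered samples. We determine how much accuracy this provides in heavy traffic, and how the answer depends on the age requirement and the buffer size.

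### A. Related Works

Packet management for freshness was analyzed in [2], and [1] added the reconstruction objective. For real-time estimation of a Wiener process, signal-aware sampling improves on signal-agnostic sampling by a constant factor [3]. The information carried by sampling times and by silence is exploited for real-time estimation in [4], [5]. For offline reconstruction, a clever choice of samples is not enough if the receiver keeps interpolating linearly, because even free-knot splines have squared error of order one over the number of knots [6]. Our gain needs both a payload-aware policy and a receiver that knows the policy.

The distortion-rate function of the Wiener process is $2/(\pi^2R)$ at $R$ nats per unit time [7]; see [8] for sampled observations. These results concern encoders that emit bits. They give no policy for a queue that can only drop. They also give no lower bound for it, since its packets carry exact real values.

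Several of our tools have earlier sources. Signaling through a queue goes back to [9], and embedding a message by selecting among random candidates is rejection-sampling steganography [10]. Storing a controller's state in its own recent choices appears in [11]. We use Gaussian successive refinement [12], and the dual form of the rate-distortion function [13]. Buffer control for lossy compression was studied in [14]. Our decomposition of a convex cost into overflow rates follows the taut-string analysis of [15], and the overflow rate itself is a classical finite-dam formula [16].

### B. Contributions

We keep the queue, the service order and the overflow-only control of [1]. Policies may read payloads, the receiver uses the conditional mean, and $B$ is fixed. Our contributions are as follows.

- We prove a lower bound on the error of any estimator that receives adaptively selected exact samples of Brownian bridges (Lemma III.2). It charges separately for the selection and for the values.
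- For causal policies with unrestricted memory, we determine the age–accuracy trade-off up to a bounded term in the reciprocal of the error (Theorem III.4).
- For stateless policies, we determine the exact leading constant for every buffer size and every age budget $(2+\rho^{a-1})/\mu$ with $0<a\le1$ (Theorem IV.2). The optimal construction stores its entire state in the timestamps of the packets it keeps.
- We show that the effect is present at the load $\rho=10^3$ simulated in [1]. With one waiting slot, a policy with memory has peak age below $2.06/\mu$ and error below $0.09/\mu$ (Corollary V.1).

## II. System Model and Problem Formulation

### A. System Model

The source $W$ is a standard Wiener process. Packets $(t,W(t))$ are generated at the points of a Poisson process of rate $\lambda$. Service times are exponential with rate $\mu$, and the source, arrivals and service times are independent. The system starts empty and has one server and $B\ge1$ waiting slots. Service is non-preemptive and last-come-first-served (LCFS), and the server never idles while a packet waits.

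When a packet arrives at a full buffer, the policy drops either that packet or one buffered packet. An arrival that is not dropped at once is *admitted*. We consider two classes of policies.

- A **causal** policy may use the whole history, including all payloads seen so far.
- A **stateless** policy is a fixed measurable function of the timestamps and payloads of the arriving packet, the buffered packets and the packet in service. The IaA policy for $B=1$ is stateless.

Rescaling time multiplies both age and error by $1/\mu$. In all lemmas and proofs we therefore take $\mu=1$ and $\lambda=\rho\ge1$. We write $n=\ln\lambda$ and $\ln_+x=\max(\ln x,0)$. Constants $C$ may change from line to line and depend only on $B$, unless stated otherwise.

We generate departures from a unit-rate Poisson clock with *ticks* $\tau_1<\tau_2<\cdots$. At a tick the packet in service, if any, is delivered. Put $\tau_0=0$, $I_l=(\tau_{l-1},\tau_l]$ and $S_l=|I_l|$. Let $\mathcal T$ be the $\sigma$-field of arrival times and ticks. The number of packets in the system does not depend on the policy, so all service start times and delivery times are $\mathcal T$-measurable.

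The *label* of a packet generated at time $t$ is the fractional part of $\lambda t$. It is read from the timestamp and needs no extra field.

### B. Age of Information

A delivered packet is *fresh* if it is newer than all packets delivered before it, and *stale* otherwise. Let $A_k$ be the age just before the $k$th fresh delivery. The average peak age is
$$\bar A=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E A_k .$$

Let the $k$th fresh packet wait for time $w_k$ and be delivered at tick number $m_k$. Each peak is an inter-delivery time plus the system time of the preceding fresh packet. Freshness is decided when service starts, so Wald's identity gives
$$\sum_{k=1}^K\mathbb EA_k=K-1+\mathbb E m_K+\mathbb E\sum_{k<K}w_k. \tag{1}$$
Thus $\bar A\ge2$, and Keep-Fresh approaches this value as $\lambda\to\infty$ [2].

Call a policy *$p$-receptive* if it always admits arrivals whose labels lie in some interval of length $p$. After each admission or tick, the course of this interval until the next admission or tick must be determined by the past, with at most one change.

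**Lemma II.1.** *A $p$-receptive policy satisfies*
$$\bar A\le1+\Big(1+\frac{2+1/p}{\lambda}\Big)\Big(1+\frac1\lambda\Big)^2\le2+\frac{15}{p\lambda}.$$

### C. Reconstruction Error

Let $\hat W_T(t)$ be the conditional mean of $W(t)$ given the packets delivered by time $T$ and their delivery times. The reconstruction error is
$$\overline{RE}=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big(W(t)-\hat W_T(t)\big)^2dt .$$

For a policy that ignores payloads, $\hat W_T$ is the linear interpolation used in [1]. A gap of length $z$ then contributes $z^2/6$, and the Cauchy–Schwarz inequality gives $\overline{RE}\ge1/(6\mu)$.

Let $RE^*(\rho,N)$ be the infimum of $\overline{RE}$ over causal policies with
$$\bar A\le\frac2\mu+\frac N\lambda . \tag{2}$$
Let $RE^\circ(\rho,N)$ be the same infimum over stateless policies. The parameter $N$ is the permitted excess age, measured in mean inter-arrival times.

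Our decoders occasionally fail. The next lemma bounds the effect of these failures.

**Lemma II.2.** *Let $t\le T$. Suppose that some estimator of $W(t)$, based on the deliveries up to $T$, has squared error at most $e(t)\ge0$ outside an event of probability $p$. Then, under any policy,*
$$\mathbb E\big(W(t)-\hat W_T(t)\big)^2\le\mathbb Ee(t)+C\sqrt p .$$

Both lemmas are proved in Appendix A.

## III. $M/M/1/B+1$ Queueing Systems: Causal Policies

### A. Lower Bound

We first bound the information in the policy's choices. Let $Q_l$ be the rank of the packet that enters service at $\tau_l$ among all arrivals before $\tau_l$, the newest having rank one. Put $Q_l=1$ if no packet enters. Given $\mathcal T$, the ranks identify every served packet.

The weights $q(k)=N/(N+k)^2$, $k\ge1$, sum to at most one, and
$$\ln\frac1{q(Q_l)}=\ln N+2\ln\Big(1+\frac{Q_l}N\Big). \tag{3}$$

**Lemma III.1.** *Let $1\le N\le\lambda$. If a causal policy satisfies (2), or if $N=\lambda$, then*
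$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{\tau_l\le T}\ln\Big(1+\frac{Q_l}N\Big)\le C .$$

Each choice therefore carries at most $\ln N+C$ nats on average. The payloads have infinite precision and need a different argument.

Consider an interval divided into pieces of lengths $S_1,\dots,S_k$. Let $X$ consist of independent Brownian bridges on these pieces. Let $J$ be a countably valued random variable that may depend on $X$ in any way. Each value of $J$ specifies at most $p$ sampling times, and $Y$ is the vector of values of $X$ at those times. Let $V$ be the sum of the absolute increments of $X$ along the partition formed by the sampling times and the ends of the pieces.

**Lemma III.2.** *Let $\hat X$ be a function of $(J,Y)$, with expected integrated squared error $D_l$ on piece $l$. Let $q$ be weights with $\sum_jq(j)\le1$, and put $H=\mathbb E\ln(1/q(J))$. For $\nu\ge2$ and $0<\nu_l\le\nu$,*
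$$\frac{\pi^2}2\sum_l\nu_l^2D_l\ \ge\ \sum_l\big(2\nu_lS_l-2-\ln_+(\nu S_l)\big)-\Big(1+\frac2\nu\Big)H-p\Big(\frac12\ln\nu+C\Big)-\mathbb EV .$$

In our applications $\mathbb EV$ is bounded per packet. An exact sample is then worth only $\frac12\ln\nu+O(1)$ nats at error level $1/\nu$. The proofs are in Appendices B and C.

### B. Label-Matching Policy

Fix an integer $2\le M\le\lambda$. The *symbol* of a packet is $\lfloor M\cdot\text{label}\rfloor\in\mathbb Z_M$. During the $i$th service period the transmitter holds a target $x_i\in\mathbb Z_M$. The *distance* of a packet is its symbol minus $x_i$, reduced to $\{0,\dots,M-1\}$.

On overflow, the arrival replaces the newest buffered packet if its distance is no larger than that packet's. Otherwise the arrival is dropped. This policy is $1/M$-receptive, and the next packet served has symbol $x_i$ plus a noise of bounded entropy.

The targets carry a description of the Brownian bridges between packets delivered earlier. For a centered Gaussian element of a Hilbert space with covariance eigenvalues $\sigma_j^2$, define
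$$R(\theta)=\sum_j\tfrac12\ln_+\frac{\sigma_j^2}\theta,\qquad D(\theta)=\sum_j\min(\sigma_j^2,\theta),\qquad m(\theta)=\#\{j:\sigma_j^2>\theta\}.$$
The length of a bit string is measured in nats.

**Lemma III.3.**

*(a) Let $\epsilon>0$ and $\theta_1>\dots>\theta_L>0$. The Gaussian element has $L$ fixed-length descriptions such that the first $i$ have total length at most $(1+\epsilon)R(\theta_i)+\epsilon m(\theta_L)+C_0$ and give mean squared error at most $(1+\epsilon)D(\theta_i)$. Here $C_0$ depends only on $\epsilon$ and the ratios $\theta_i/\theta_1$.*

*(b) For a Brownian bridge of length $z$ and $\theta=(\pi\nu)^{-2}$,*
$$R(\theta)\le\nu z-\tfrac12\ln_+(\nu z),\qquad m(\theta)\le\nu z,\qquad D(\theta)\le\frac{2z}{\pi^2\nu}.$$

*(c) For each $\epsilon>0$ there is $C_\epsilon$ with the following property. For each $\gamma\in(0,1)$ and all sufficiently large $R$, a bridge of unit length can be encoded in a bit string whose prefix of length $s$ gives error at most $C_\epsilon/s$ for $0<s\le2R/\gamma$, and at most $(2/\pi^2+\epsilon)/s$ for $\gamma R\le s\le2R/\gamma$.*

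This is a uniform version of standard Gaussian coding results, proved in Appendix D. The logarithmic term in (b) matches the value of a sample in Lemma III.2. Combining the two directions gives our first main result.

**Theorem III.4.** *For every $B\ge1$ there is $C_B$ such that, for all $3\le N\le\rho$,*
$$\left|\frac{2}{\pi^2\mu\,RE^*(\rho,N)}-\ln N-\frac12\ln\ln N\right|\le C_B .$$
*If the age constraint is removed, the same estimate holds with $N=\rho$.*

The proof is in Appendix E. Taking $N=\rho/\ln\rho$ shows that the unconstrained optimum, asymptotic to $2/(\pi^2\mu\ln\rho)$, is reached with $\bar A\to2/\mu$. Within the stated range of $N$, the excess age needed for error $D$ is of order
$$\lambda^{-1}\sqrt{\mu D}\,\exp\big(2/(\pi^2\mu D)\big).$$

## IV. $M/M/1/B+1$ Queueing Systems: Stateless Policies

The Label-Matching policy keeps long blocks of data outside the buffer, which is why $B$ affects only the bounded term. A stateless policy has no such storage. We now show that the buffer itself can take its place, and that the resulting loss depends explicitly on $B$.

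### A. Lower Bound

Let $N=\rho^a$. A served packet conveys about $an$ nats, while each of the other $B-1$ slots can hold about $n$ nats. In units of one served packet, the storage capacity is $b=1+(B-1)/a$.

This suggests a fluid queue with capacity $b>0$ and constant inflow $x$, from which each tick removes the smaller of one unit and the content. Let $O_x(T)$ be its total overflow by time $T$, starting empty. Define
$$G_b(y)=\sum_{k=0}^{\lfloor b\rfloor}\frac{(-y(b-k))^k}{k!}\,e^{y(b-k)},\qquad \Lambda_b(x)=\frac{x}{G_b(1/x)},\qquad \kappa(b)=2\int_0^\infty\frac{dy}{G_b(y)} .$$

**Lemma IV.1.**

*(a) $O_x(T)$ is the maximum, over families of disjoint intervals $I\subset[0,T]$, of*
$$\sum_I\big(x|I|-b-\#\{\text{ticks in the interior of }I\}\big).$$
*If $T$ is a tick, the intervals can be taken of the form $(\tau_i,\tau_j]$.*

*(b) $\Lambda_b(x)T-b\le\mathbb EO_x(T)\le\Lambda_b(x)T$. The function $\Lambda_b$ is nondecreasing, and $\Lambda_b(x)\le xe^{-\min(b,1)/x}$.*

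*(c) $\kappa(b)=\int_0^\infty2x^{-3}\Lambda_b(x)\,dx$. This function is continuous and nonincreasing, and it tends to $1$ as $b\to\infty$.*

The proof is in Appendix F. A stretch of path described at rate $r$ has error proportional to
$$\frac1r=\int_0^\infty\frac{2(x-r)_+}{x^3}\,dx . \tag{4}$$
Applying Lemma III.2 to the intervals in Lemma IV.1(a) shows that, asymptotically, the average of $(x-r)_+$ is at least $\Lambda_b(x)$ for every $x$.

### B. Buffer-as-Memory Dropping Policy

A single policy meets all these bounds. It treats the $B$ slots as registers, whose contents are encoded in the labels of the packets occupying them. To write a register, it waits for an arrival with the required label and admits it.

The registers hold successively refinable descriptions of the recent path, with the coarsest layers in the packet served next. When space runs out, the finest layers are discarded. The packet served next is continually replaced by a newer one with the same meaning, which keeps the age low. The construction and analysis are in Appendix G.

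**Theorem IV.2.** *Fix $B\ge1$ and $0<a\le1$. Then*
$$\lim_{\rho\to\infty}\mu\,(\ln\rho)\,RE^\circ(\rho,\rho^a)=\frac{2}{\pi^2a}\,\kappa\Big(1+\frac{B-1}a\Big).$$
*If the age constraint is removed, the limit is the one for $a=1$, and it is attained by policies with $\mu\bar A\to2$.*

Comparing the two theorems, the absence of external memory costs exactly the factor $\kappa(b)$ at leading order.

## V. Numerical Results

We evaluate the bounds above; no new simulation is involved.

### A. Single-Buffer Queueing System

The proof of Theorem III.4 gives the following bound at finite load (Appendix E).

**Corollary V.1.** *For $B=1$ and $\rho=10^3$, a Label-Matching policy with $M=50$ has $\bar A<2.06/\mu$ and $\overline{RE}<0.09/\mu$.*

| Policy ($B=1$, $\rho=10^3$) | $\mu\bar A$ | $\mu\overline{RE}$ |
|---|---|---|
| Keep-Old [1] | 3.00 | 0.33 |
| Keep-Fresh [1] | 2.00 | 0.33 |
| IaA (simulated in [1]) | about 2.37 | about 0.28 |
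| Any policy that ignores payloads | $\ge2$ | $\ge1/6$ |
| Label-Matching (uses memory) | $<2.06$ | $<0.09$ |

### B. $B$-Buffer Queueing System

Since $G_1(y)=e^y$ and $G_2(y)=e^{2y}-ye^y$,
$$\kappa(1)=2,\qquad \kappa(2)=2\sum_{k\ge0}\frac{k!}{(k+2)^{k+1}}\approx1.313 .$$
For $a=1$, the limit in Theorem IV.2 is therefore $0.405$ with one slot and $0.266$ with two. It tends to $0.203$ as $B$ grows. The second slot removes more than two thirds of the penalty for being stateless.

## VI. Conclusion

A finite buffer that reads payloads can act as a source encoder purely by dropping packets. For a Wiener source in the LCFS $M/M/1/B+1$ queue, we determined the resulting heavy-traffic limits with and without external memory. The error vanishes at a sharp logarithmic rate, with no asymptotic loss of freshness.

We have not identified the bounded term in Theorem III.4. Our codes are existence results, and the stateless construction is meant for the limit $\rho\to\infty$. Simple stateless policies that realize the gain at moderate load remain to be found.

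## Appendix A: Proofs of Lemmas II.1 and II.2

Just after a tick the buffer has a free slot, and every buffered packet is older than the one in service. This has two consequences.

- If $I_l$ contains at least two arrivals, a packet generated in $I_l$ enters service at $\tau_l$ and is fresh.
- A fresh packet that enters service at $\tau_l$ is the last packet admitted in $I_l$.

*Lemma II.1.* The intervals $I_l$ contain two or more arrivals independently, each with probability $(1+1/\lambda)^{-2}$. Hence $\mathbb Em_K\le1+K(1+1/\lambda)^2$.

Condition on the history up to $\tau_{l-1}$ and on $S_l$. The labels make one full cycle in time $1/\lambda$. So, for $u\le S_l$, receptivity shows that the last $u$ time units of $I_l$ contain no admission with probability at most $e^{-p(\lambda u-2)}$.

Integrating, the waiting time of a fresh packet entering at $\tau_l$, counted as zero if there is none, has conditional mean at most $\eta=(2+1/p)/\lambda$. Thus $\mathbb E\sum_{k<K}w_k\le\eta\,\mathbb Em_K$, and (1) gives the claim. ∎

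*Lemma II.2.* Let $U$ be the payload of the freshest packet delivered by time $t$, or zero if there is none. Consider a unit interval whose first third contains a tick, whose middle third contains two arrivals and no tick, and whose last third contains two ticks. During such an interval a packet generated within it is delivered.

These events are independent over disjoint intervals, are independent of $W$, and have probability bounded below. The age at $t$ is therefore bounded by a variable with geometric tail that is independent of $W$. It follows that $Z=|W(t)-U|$ satisfies $\mathbb EZ^4\le C$.

Clip the given estimator to $[U-L,U+L]$ with $L=p^{-1/4}$. Clipping does not increase the error when $Z\le L$, and the clipped error never exceeds $Z+L$. The mean squared error is thus at most
$$\mathbb Ee(t)+2\sqrt{p\,\mathbb EZ^4}+2L^2p+4\mathbb EZ^4/L^2\le\mathbb Ee(t)+C\sqrt p .$$
The conditional mean does at least as well. ∎

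## Appendix B: Proof of Lemma III.1

The number $Q_l-1$ counts the arrivals during the wait of a served packet. Each arrival is counted by at most $B$ packets, so
$$\sum_{l\le K}Q_l\le K+B\cdot\#\{\text{arrivals by }\tau_K\},\qquad \mathbb E\sum_{l\le K}Q_l\le(B+1)\lambda K. \tag{5}$$
If $N=\lambda$, this gives $\mathbb E\sum_{l\le K}\ln(1+Q_l/N)\le CK$.

Otherwise put $\delta=N/\lambda$ and apply (1) with $K+2$ in place of $K$. Among the first $K$ ticks, the expected number at which a stale packet enters service is at most $\delta K+o(K)$. The expected total wait of the fresh packets entering at these ticks obeys the same bound.

For a stale packet,
$$\ln(1+Q_l/N)\le\sqrt{Q_l/N}\le\tfrac12(1/\delta+Q_l/\lambda).$$
By (5), these terms contribute at most $CK+o(K)$.

For a fresh packet with wait $w$ we have $Q_l\le1+2\lambda w+\xi_l$, where
$$\xi_l=\sup_{u\ge0}\big(\#\{\text{arrivals in }(\tau_l-u,\tau_l]\}-2\lambda u\big).$$
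The exponential of the expression in parentheses is a supermartingale in $u$, because $e-1<2$. Hence $\mathbb P(\xi_l>y)\le e^{-y}$ and $\mathbb E\xi_l\le1$. The fresh packets, together with the ticks at which nothing enters, contribute at most $(2+2N)K/N+o(K)\le4K+o(K)$.

Finally take $K=\lceil2T\rceil$. More than $K$ ticks occur by time $T$ with exponentially small probability. By the pathwise bound in (5) and the Cauchy–Schwarz inequality, that event contributes $o(T)$. ∎

## Appendix C: Proof of Lemma III.2

**1) A change of measure.** In the sine basis of piece $l$, the coordinates of $X$ are independent centered Gaussians with variances $\sigma^2=S_l^2/(\pi^2m^2)$, $m\ge1$. Put $\theta_l=(\pi\nu_l)^{-2}$. Let $\Psi(X)$ be the sum over all coordinates $x$ of
$$\psi(x)=\begin{cases}x^2/(2\sigma^2)+\frac12\ln(\sigma^2/\theta_l),&\sigma^2>\theta_l,\\ x^2/(2\theta_l),&\sigma^2\le\theta_l.\end{cases}$$

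Piece $l$ contributes $\sum_mg(m/(\nu_lS_l))$ to $\mathbb E\Psi$, where $g(u)=\frac12-\ln u$ for $u<1$ and $g(u)=1/(2u^2)$ for $u\ge1$. The function $g$ decreases and has integral $2$. Comparing the sum with the integral gives
$$\mathbb E\Psi\ge\sum_l\big(2\nu_lS_l-2-\ln_+(\nu S_l)\big). \tag{6}$$

For $f\in L^2$ define
$$\Gamma(X,f)=\Psi(X)-\sum_l\frac{\|X-f\|_l^2}{2\theta_l},$$
where $\|\cdot\|_l$ is the $L^2$ norm on piece $l$. Multiply the law of $X$ by $e^{\Gamma(X,f)}$, and let $\varphi$ denote the coordinate of $f$ corresponding to $x$.

- A coordinate with $\sigma^2>\theta_l$ becomes $\mathcal N(\varphi,\theta_l)$, with mass one.
- A coordinate with $\sigma^2\le\theta_l$ becomes $\mathcal N(\sigma^2\varphi/\theta_l,\sigma^2)$, with mass $\exp(\sigma^2\varphi^2/(2\theta_l^2)-\varphi^2/(2\theta_l))\le1$.

The new measure thus has mass at most one. It is proportional to a Gaussian law with variances $\min(\sigma^2,\theta_l)$.

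**2) The density of the samples.** Put $\omega=\pi\nu$. These variances are at least $(\sigma^{-2}+\omega^2)^{-1}$. The latter are the eigenvalues for the Ornstein–Uhlenbeck process $dZ=-\omega Z\,dt+dW$, pinned to zero at the ends of each piece.

Fix a value $j$ of $J$, and let $Y_j$ be the corresponding sample vector. Suppose piece $l$ contains $p_l$ samples, which divide it into gaps $z$. For the pinned process, the maximum density of these samples is
$$(2\pi v(S_l))^{1/2}\prod_z(2\pi v(z))^{-1/2},\qquad v(z)=\frac{1-e^{-2\omega z}}{2\omega}.$$

Omit a longest gap $z^*$ from each piece and call the other gaps *retained*. Concavity gives $v(S_l)/v(z^*)\le p_l+1\le2^{p_l}$. Also $v(z)\ge s(z)^2/(3\omega)$, where $s(z)^2=\min(\omega z,1)$. A larger covariance has a larger determinant, so under the new measure the density of $Y_j$ is at most
$$M_j=\prod_{\text{retained}}\frac{\sqrt\omega}{s(z)},$$
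whatever $f$ is.

More precisely, write $X=X^\circ+\iota(Y_j)$, where $\iota$ is linear interpolation and $X^\circ$ is independent of $Y_j$. With $p_j$ the density of $Y_j$,
$$p_j(y)\,\mathbb Ee^{\Gamma(X^\circ+\iota(y),f)}\le M_j \tag{7}$$
for almost every $y$. By Fatou's lemma the left side is lower semicontinuous in $y$. Hence (7) holds for every $y$ and every $f$, and we may let $f$ depend on $y$.

**3) Summing over choices.** The increments $\Delta$ over the retained gaps are a volume-preserving linear image of $y$. Therefore
$$h_j(y)=\prod_{\text{retained}}\frac1{\pi s(z)\,(1+\Delta^2/s(z)^2)}$$
is a probability density. Put $f=\hat X(j,y)$ in (7), multiply by $q(j)h_j(y)/M_j$, integrate over $y$ and sum over $j$. Keeping only the term $j=J$ inside the expectation gives
$$\mathbb E\big[q(J)\,e^{\Gamma(X,\hat X)}h_J(Y)/M_J\big]\le1 .$$
By Jensen's inequality,
$$\frac{\pi^2}2\sum_l\nu_l^2D_l\ge\mathbb E\Psi-H-\mathbb E\sum_{\text{retained}}\Big(\tfrac12\ln\omega+\ln\pi+\ln\big(1+\Delta^2/s(z)^2\big)\Big). \tag{8}$$

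Considering the cases $\omega z<1$ and $\omega z\ge1$, we have $\ln(1+\Delta^2/s(z)^2)\le\Delta^2/(\omega z)+|\Delta|$.

For fixed $j$, the sum $\chi_j=\sum\Delta^2/z$ over all gaps is chi-squared with at most $p$ degrees of freedom. Hence $\mathbb E[q(J)e^{\chi_J/4}]\le2^{p/2}$, and Jensen's inequality gives $\mathbb E\chi_J\le4H+2p\ln2$. Substituting this and (6) into (8) proves the lemma, since $4/\omega\le2/\nu$. ∎

## Appendix D: Proof of Lemma III.3

We use two classical facts.

- If $\sigma^2\ge\theta$, a Gaussian of variance $\sigma^2$ can be quantized to mean squared error $\theta$ with at most $C\sigma/\sqrt\theta$ levels [17].
- For fixed $r>1$, a ball of radius $r$ in $\mathbb R^k$ can be covered by $\exp(k\ln r+o(k))$ unit balls [18].

*(a)* Ignore the coordinates with $\sigma^2\le\theta_L$. Quantize each coordinate with $\sigma^2\ge\beta\theta_1$ to error $\theta_L$, as part of the first description. For a sufficiently large constant $\beta$, this costs at most $(1+\epsilon)\frac12\ln(\sigma^2/\theta_1)$.

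Divide the other coordinates into a bounded number of classes, within which variances differ by a factor at most $1+\epsilon'$. Classes with fewer than $k_0$ members are also quantized coordinatewise, at bounded total cost.

Consider a class of size $k\ge k_0$ with largest variance $s^2$. Project its vector onto the ball of radius $s\sqrt{(1+\epsilon')k}$. The mean squared displacement is $o(k)s^2$. For those $\theta_i$ below $s^2$, successively cover the residual by balls of radius $\sqrt{k\theta_i}$. Through stage $i$ this costs at most $k(\frac12\ln_+(s^2/\theta_i)+\epsilon'+o(1))$. The error is at most $(1+\epsilon'+o(1))\sum\min(\sigma^2,\theta_i)$, summed over the class. Take $\epsilon'$ small and $k_0$ large.

*(b)* The eigenvalues are $z^2/(\pi^2j^2)$. Put $x=\nu z$. The bound on $m$ is immediate, and the bound on $D$ follows by comparison with an integral. If $x<1$, then $R=0$. If $x\ge1$ and $k=\lfloor x\rfloor$, then $e^R=x^k/k!\le e^x/\sqrt{2\pi k}\le e^x/\sqrt x$.

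*(c)* Fix a small $\epsilon'$ depending on $\epsilon$. First concatenate single-stage descriptions for $\nu=1,2,4,\dots$, as many as fit in $\epsilon'\gamma R$ nats. Each has length $O(\nu)$ and error $O(1/\nu)$. Prefixes with $s\le\gamma R$ therefore give error at most $C/(\epsilon's)$.

Then append the descriptions from (a) for the levels $\nu_i=(1+\epsilon')^i\gamma R/2$, $i\ge0$, up to the first level above $2R/\gamma$. Their number and ratios do not depend on $R$. With a small enough tolerance in (a) and large $R$, the descriptions through level $\nu_i$ take at most $(1+\epsilon')\nu_i$ nats. A prefix with $\gamma R\le s\le2R/\gamma$ then includes a level $\nu_i\ge(1-\epsilon')s/(1+\epsilon')^2$. Part (b) gives the claim. ∎

## Appendix E: Proofs of Theorem III.4 and Corollary V.1

### 1) Lower bound on the error

Condition on $\mathcal T$ and $W(T)$. Apply Lemma III.2 to the single bridge $X(t)=W(t)-(t/T)W(T)$, with $J=(Q_l)_{\tau_l\le T}$ and the product of the weights in (3). The sampling times are the timestamps of the delivered packets. Their number is at most the number of ticks.

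At most $B+1$ of these timestamps lie in one interval $I_l$, because the packets concerned are all in the system just before $\tau_l$. So $V$ is at most $B+2$ times the sum of the oscillations of $X$ on the intervals $I_l\cap[0,T]$. This gives $\mathbb EV\le C(T+1)$.

Average over the conditioning, divide by $T$ and use Lemma III.1. For $\nu\ge\max(2,\ln N)$ we obtain
$$\frac{\pi^2}2\nu^2\,\overline{RE}\ge2\nu-\ln N-\tfrac12\ln\nu-C .$$
Take $\nu=\ln N+\frac12\ln\ln N+C'$ with $C'$ large. The right side is then at least $\nu$, so $\overline{RE}\ge2/(\pi^2\nu)$. With $N=\lambda$, this argument needs no age constraint.

### 2) Upper bound on the error

We may assume that $N$ is large, since bounded $N$ is covered by enlarging $C_B$. Use Label-Matching with $M=\lfloor N/15\rfloor$, which satisfies (2) by Lemma II.1. Group the service periods into blocks of $K$. Below, "with high probability" refers to $K\to\infty$ at fixed $\lambda$, uniformly over blocks.

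*The channel.* The symbol of the $(i+1)$th served packet is $x_i+d_i$, where $d_i$ is its distance from $x_i$. Period $i$ contains at least $B$ arrivals except with probability at most $B/\lambda$. After the $B$th arrival the buffer is full, and any further arrival with distance below $j$ guarantees $d_i<j$. The remaining service time $S$ is exponential, and $\mathbb Ee^{-p\lfloor\lambda S\rfloor}\le(1+1/p)/\lambda$. Taking $p=j/M$,
$$\mathbb P(d_i\ge j\mid\text{past})\le\frac{B+1+M/j}\lambda\le\frac{B+2}j,\qquad1\le j<M. \tag{9}$$

Thus $\ln(1+d_i)$ has bounded conditional mean. By Azuma's inequality, the noise vector of a block lies with high probability in a set $E=\{d:\sum_i\ln(1+d_i)\le CK\}$. Since $\sum_d\prod_i(1+d_i)^{-2}\le(\pi^2/6)^K$, we have $|E|\le e^{hK}$ with $h=h(B)$.

A greedy choice gives at least $M^K/|E|^2$ codewords whose translates by $E$ are disjoint. Each block therefore carries $K(\ln M-2h)$ nats, decoded correctly with high probability.

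*The source.* Call the timestamps of fresh packets *knots*. Segment $k$ runs from the last knot served before block $k$, or from time zero, to the last knot served by the end of block $k$. Both sides know its knots when that block ends. Its description is sent during block $k+1$.

The knots of segment $k$ depend only on $\mathcal T$ and on descriptions of earlier segments. Conditionally on $\mathcal T$ and the path up to the start of the segment, the knots are fixed. The residual after linear interpolation through them then consists of independent Brownian bridges. Denote their lengths by $z$.

A period containing an arrival is followed by a fresh packet generated in that period. Idle times are dominated by independent exponentials of rate $\lambda$. A segment is therefore covered by its own block, a geometrically bounded number of earlier periods, and the intervening idle times. So $K^{-1}\sum z$ is bounded in $L^2$, and
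$$\sum z\le(1+2/\lambda)K \tag{10}$$
with high probability.

We also need most gaps not to be short. Let $y_i$ be the time from the start of period $i$ to the generation of the next packet served, or zero if the period has no arrival. When $y_i>0$, that packet closes a gap of length at least $y_i$.

Let $1/\lambda\le u\le1$, and put $u'=\lceil\lambda u\rceil/\lambda$ and $r=\lceil u^{-1/2}\rceil$. Except with probability at most $1/\lambda+ru'$, the period has an arrival and lasts at least $ru'$. The minimum distances in its first $r$ windows of length $u'$ are independent and identically distributed. If $0<y_i<u$, all arrivals after the first window were rejected, so the first of these minima is strictly the smallest. This has probability at most $1/r$. Hence
$$\mathbb P(y_i<u\mid\text{past})\le C\sqrt u .$$

For $1\le\nu\le\lambda$, integration against $du/u$ shows that $\min(\ln_+(\nu y_i),\ln\nu)$ has conditional mean at least $\ln\nu-C$. By Azuma's inequality,
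$$\sum\ln_+(\nu z)\ge K(\ln\nu-C)$$
with high probability.

Apply Lemma III.3(a) to the residual with one level $\theta=(\pi\nu)^{-2}$, and use part (b). For small $\epsilon$ and large $K$, the description has length at most $K(\nu-\frac12\ln\nu+C)$ with high probability. It fits the channel when
$$\nu=\ln N+\tfrac12\ln\ln N-C'$$
for a large enough $C'$. When it does not fit, a default codeword is sent.

*The error.* The transmitter knows the interpolant $\tilde W$ through all arrivals, whose error per unit time is $1/(3\lambda)$. It selects the source codeword nearest to the residual of $\tilde W$. On each segment, the resulting $L^2$ error exceeds that of the best codeword by at most $2\|W-\tilde W\|$. The segments beginning before $T$ have expected total length $T+o(T)$.

Call a segment failed if its description does not fit, is decoded wrongly, or has not arrived by time $T$. By the $L^2$ bound on segment lengths, the expected fraction of $[0,T]$ in failed segments tends to zero as $T\to\infty$ and then $K\to\infty$. Lemma II.2, averaged over $t$, and Minkowski's inequality now give
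$$\overline{RE}\le\Big(\sqrt{\frac2{\pi^2\nu}}+\frac2{\sqrt{3\lambda}}\Big)^2+\epsilon' \tag{11}$$
for any prescribed $\epsilon'>0$. Since $\nu^{3/2}/\sqrt\lambda$ is bounded, $2/(\pi^2RE^*)\ge\nu-C$. This proves Theorem III.4. ∎

### 3) Proof of Corollary V.1

By (9), $\mathbb P(d_i\ne0\mid\text{past})\le0.052$. Take $E$ to be the set of vectors with at most $0.053K$ nonzero entries. With $h_2$ the binary entropy in nats,
$$\ln|E|\le K\big(h_2(0.053)+0.053\ln49\big)<0.414K .$$
The channel therefore carries more than $(\ln50-0.828)K>3.08K$ nats per block.

By (10) and the bound $R(\theta)\le\nu\sum z$, the value $\nu=3.07$ fits. The squared term in (11) is then below $0.087$. Lemma II.1 with $p=1/50$ gives $\bar A<2.055$. ∎

## Appendix F: Proof of Lemma IV.1

*(a)* By conservation, the overflow in an interval is at least its input, minus $b$, minus the number of interior ticks. For equality, cut time at the ticks that empty the queue. In each piece with overflow, take the interval from its start to its last overflow instant. The content rises from $0$ to $b$, and every interior tick removes exactly one unit. The last overflow instant is a tick or $T$.

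*(b)* The free space is a regenerative process. Let $F$ be its stationary distribution function, with $F=0$ on the negative axis. Equating the rates of level crossings gives
$$xF'(v)=F(v)-F(v-1),\qquad0<v<b .$$
Solving on successive unit intervals gives $F(v)=F(0)G_v(1/x)$. There is no atom at $b$, so $F(0)=1/G_b(1/x)$. The stationary overflow rate is thus $xF(0)=\Lambda_b(x)$.

Couple the queue started empty with a stationary copy. The latter has at least as much overflow, and at most $b$ more. Monotonicity in $x$ follows from (a). Finally, $G_v(y)$ is nondecreasing in $v$ and equals $e^{yv}$ for $v\le1$, which gives the exponential bound.

*(c)* Substitute $y=1/x$. Continuity follows by dominated convergence. For $v\ge1$ we have $G_v(y)=1+y\int_{v-1}^vG_u(y)\,du$. As $v\to\infty$, it follows that $G_v(y)$ increases to $1/(1-y)$ for $y<1$ and to infinity otherwise. So $\kappa(b)\to2\int_0^1(1-y)\,dy=1$. ∎

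## Appendix G: Proof of Theorem IV.2

Put $N=\lambda^a$ and $b=1+(B-1)/a$.

### 1) Lower bound on the error

Fix a stateless policy satisfying (2), or any stateless policy if $a=1$. For $\tau_l\le T$, let $D_l$ be the expected integrated error on $I_l$ given the ticks. Define $r_l\in(0,\infty]$ by
$$D_l=\frac{2S_l}{\pi^2an\,r_l}.$$
Fix $x>0$ and take $\lambda$ large. Put $\nu=anx$ and $\nu_l=an\min(r_l,x)$, so that $\frac{\pi^2}2\nu_l^2D_l\le\nu_lS_l$. In this part, constants may also depend on $a$ and $x$.

Consider $I=(\tau_i,\tau_j]\subset[0,T]$ and put $k=j-i$. Condition on $\mathcal T$, on $W$ outside $I$, and on $W$ at all ticks. What remains of the path is $k$ independent bridges.

Let $J$ consist of $Q_{i+1},\dots,Q_j$ and the identities of the at most $B-1$ packets in the buffer just after $\tau_j$. The samples are the packets generated in $I$ that either enter service during $I$ or are among those buffered packets. There are at most $k+B$ of them, and at most $B+1$ in each $I_l$.

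These data determine the system just after $\tau_j$. Because the policy is stateless, they also determine all later deliveries. Hence Lemma III.2 applies to $\hat W_T$.

Use the weights (3) for the ranks. Each buffered packet is either an arrival in $I$ or one of at most $B$ packets present just after $\tau_i$; use uniform weights for these. Put $\zeta_l=\mathbb E[\ln(1+Q_l/N)\mid\text{ticks}]$. Averaging with only the ticks held fixed,
$$H\le kan+(B-1)(n+|I|+B)+2\sum_{l=i+1}^j\zeta_l,\qquad\mathbb EV\le C\sum_{l=i+1}^j(1+S_l).$$
Dividing the inequality of Lemma III.2 by $an$ gives
$$\sum_{l=i+1}^jS_l\min(r_l,x)\le k-1+b+\frac Cn\sum_{l=i+1}^j(\ln n+S_l+\zeta_l).$$

Subtract this from $x|I|$. Then sum over the optimal family in Lemma IV.1(a), with horizon the last tick before $T$. Lemmas III.1 and IV.1(b) yield
$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{\tau_l\le T}S_l(x-r_l)_+\ge\Lambda_b(x)-\frac{C\ln n}n .$$
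Use (4), and apply Fatou's lemma first in $T$ and then in $\lambda$. For every sequence of such policies,
$$\liminf_{\lambda\to\infty}\frac{\pi^2}2\,an\,\overline{RE}\ge\kappa(b).$$

### 2) An ideal encoder

Fix small $\epsilon,\gamma>0$ with $5\epsilon<a$, and put $m=\lfloor n^{1/4}\rfloor$. Divide time into *epochs* of length $m^{12}$ and *frames* of length $f=m^{-2}$. Use a sampling *grid* of spacing $m^{-5}$. Define
$$c_1=\Big\lfloor\frac{(a-5\epsilon)n}{m\ln2}\Big\rfloor,\quad c_2=\Big\lfloor\frac{(1-5\epsilon)n}{m\ln2}\Big\rfloor,\quad c=c_1+(B-1)c_2,$$
$$R=c_1fm\ln2,\qquad L=\lceil c_1f/\gamma\rceil,\qquad x_u=\frac u{c_1f}.$$

Encode the bridge of each frame by Lemma III.3(c), and cut the string into $L$ *cells* of $m$ bits. The first $u$ cells carry $x_uR$ nats. Each cell also has a header of $O(\ln n)$ bits, giving its position in the string and its frame number within the epoch. Cells are ranked by position, with ties resolved in favor of the older frame.

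An array of $c$ cells starts each epoch empty. At the end of a frame, its $L$ cells are added and the best $c$ cells are kept. At a tick, the best $c_1$ are sent. The cells of frame $F$ that are not discarded during the epoch form a prefix of its string. Their number $U_F$ depends only on the ticks.

The cells in positions at most $u$ form a queue of their own, with total overflow $\sum_F(u-U_F)_+$. An interval $I$ brings at most $u(|I|/f+1)$ such cells. The cutting argument of Lemma IV.1(a) therefore bounds this overflow by $c_1$ times that of the fluid queue with inflow $x_u$ and capacity $(c-L)/c_1$. For large $\lambda$, this capacity is at least $b-\epsilon$.

Write $\Lambda=\Lambda_{b-\epsilon}$. Let $r=x_{U_F}$ for a uniformly chosen frame $F$ of the epoch. Then
$$\mathbb E(x_u-r)_+\le\Lambda(x_u),\qquad1\le u\le L .$$
For $x_1\le x\le x_L$, monotonicity gives $\mathbb E(x-r)_+\le\Lambda(x+x_1)\le\Lambda(2x)$. By (4) and dominated convergence,
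$$\limsup_{\lambda\to\infty}\mathbb E[r^{-1};r>0]\le\kappa(b-\epsilon)+2\gamma .$$

Since $\int_r^{2r}2(x-r)x^{-3}dx=1/(4r)$, we also have
$$\mathbb E[r^{-1};0<r<\gamma]\le8\int_0^{2\gamma}x^{-3}\Lambda(2x)\,dx,$$
which tends to zero with $\gamma$. Finally, $\mathbb P(r=0)\le\Lambda(x_1)/x_1\le e^{-1/(2x_1)}$, and $1/x_1$ is of order $m$.

Suppose the receiver decodes $U_F$ cells of each frame and knows the frame endpoints. By Lemma III.3(c) and $R\sim(a-5\epsilon)nf$, its error per unit time is at most
$$\frac{(2/\pi^2+\epsilon)\,\kappa(b-\epsilon)+o_\gamma(1)+o(1)}{(a-5\epsilon)\,n}. \tag{12}$$
Here $o_\gamma(1)\to0$ as $\gamma\to0$ for fixed $\epsilon$.

The same bound holds if only the values of $W$ on the grid, rounded to the nearest multiple of $1/n$, are available. In that case the encoder forms the interpolated bridge $\tilde X$. It selects the string minimizing $\sum_u\mathbb P(U_F=u)\|\tilde X-g_u\|^2$, where $g_u$ is the reconstruction from $u$ cells. The string is independent of $U_F$. By the triangle inequality, the root mean squared error per unit time grows by $O(m^{-5/2}+1/n)=o(n^{-1/2})$. This also covers the rounding of the frame endpoints.

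### 3) A stateless policy

Register $1$ holds the first $c_1$ cells of the array, and registers $2,\dots,B$ hold $c_2$ cells each. A *control string* holds:

- the next unread grid point of the epoch;
- the rounded samples of the present frame, modulo $n$;
- the rounded values at the last $2m^3$ frame boundaries, modulo $n$;
- $L$ staging cells, regarded as an extension of the array;
- one scratch cell and an array address.

Its length is $O(m^3\ln n)=o(n)$.

A *word* consists of a register number, a content for that register and a control string. For large $\lambda$, there are at most $\lambda^{a-4\epsilon}$ words for register $1$ and at most $\lambda^{1-4\epsilon}$ for each other register. Assign disjoint label intervals to all words, of length $\lambda^{\epsilon-a}$ for register $1$ and $\lambda^{\epsilon-1}$ otherwise. Their total length is at most $B\lambda^{-3\epsilon}$.

At an overflow, call a stored packet *current* if its label encodes a word and its timestamp lies in the same epoch as the arrival. The *holder* of a register is the newest current buffered packet with that register number. A register with no holder is read as blank. The control string is read from the newest current packet in the buffer or the server. If there is none, it takes its initial value.

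From this state the policy computes a word to write, using the first applicable instruction.

1. If a swap is half done, write the scratch cell to the saved address and clear the scratch cell.
2. If the extended array is not sorted, begin the next swap of selection sort. Copy the best remaining cell to the first incorrect position, saving the displaced cell and the source address. Blank cells rank last.
3. If the staging cells are not blank, erase them.
4. If register $1$ has a holder whose timestamp is at or past the next unread grid point, record its rounded payload as the sample for that point. If this completes a frame, record the boundary value and put the frame's $L$ cells in staging.
5. Rewrite register $1$ and the control string unchanged.

Each instruction changes the control string and at most one register. An instruction that changes only the control string counts as a write to register $1$. In any inconsistent state, instruction 5 is used.

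The arrival is admitted if its label encodes the word to be written. When that word belongs to a register other than $1$, an arrival encoding the word of instruction 5 is also admitted. An admitted packet displaces the holder of its register. If there is no holder, it displaces a buffered packet that holds no register; such a packet exists because there are $B$ slots. All other arrivals are dropped.

This policy is stateless. It always accepts some word for register $1$. Between admissions and ticks that word changes at most once, at the first epoch boundary. Lemma II.1 therefore gives
$$\bar A\le2+15\lambda^{a-\epsilon-1}, \tag{13}$$
so (2) holds for large $\lambda$.

### 4) The policy runs the ideal encoder

Put $\eta=\lambda^{-\epsilon/4}$. Call an epoch *good* if the following hold within it.

- **(G1)** Every window of length $m$ contains a tick. Each tick is more than $\eta$ from every other tick and every grid point.
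- **(G2)** No arrival admitted without an overflow decision has a label that encodes a word.
- **(G3)** Every window of length $\eta^2$ contains, for each word, an arrival encoding it.
- **(G4)** The rounded value of $W$ is constant on $[g,g+\eta]$ for each grid point $g$. The oscillation of $W$ on every window of length $3m$ is less than $n/4$.

Each condition fails with probability smaller than any power of $1/n$, uniformly over epochs. For (G1), this is a Poisson union bound. The arrivals in (G2) are among the first $B+1$ after a tick or after the start of the epoch, and each of these has label density at most $2$. For (G3), a given word is missing from a given window of length $\eta^2/2$ with probability at most $\exp(1-\lambda^{\epsilon/2}/2)$, and there are at most $\lambda$ words.

For (G4), at a grid point $g>0$, the value $W(g)$ lies within $\eta^{1/4}$ of a rounding boundary with probability at most $\eta^{1/4}$ times a power of $n$. At $g=0$ it is at distance $1/(2n)$ from the boundary. The remaining estimates follow from the reflection principle.

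A good epoch starts from the initial state, whatever happened before, because no packet is current. By (G2), forced admissions do not alter the state. By (G3), the buffer fills within time $\eta^2$, and each instruction is then executed within time $\eta^2$. Admissions of the word of instruction 5 do not change a pending write to another register.

After a grid point or a tick, $O(c+L)=O(n)$ instructions suffice to return to instruction 5 and execute it. This takes less than $\eta$, so by (G1) it is complete before the next grid point or tick. By (G4), the recorded samples are the rounded grid values, and their differences within a frame are determined by their residues modulo $n$.

At every tick, therefore, the newest buffered packet is the holder of register $1$. It enters service carrying the best $c_1$ cells and the control string, and register $1$ becomes blank. This is the evolution of the ideal encoder.

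The receiver decodes the packets that are both generated and delivered within the epoch. In a good epoch, these include the packets entering service at all ticks but the last. From their control strings it recovers all rounded frame boundaries, except possibly those in the last $3m$ time units. The packets' own payloads resolve the ambiguity modulo $n$, by (G4). At most $2c$ cells that were not discarded fail to reach it.

The receiver thus reproduces the ideal reconstruction except in bad epochs, in the last $3m$ time units of an epoch, in at most $2c$ frames per epoch, and in the final incomplete epoch. As $T\to\infty$, the expected fraction of such times is $O(m^{-11})$. By Lemma II.2 and Jensen's inequality, these times add $O(m^{-11/2})=o(1/n)$ to (12).

Let $\lambda\to\infty$, then $\gamma\to0$, and then $\epsilon\to0$. Continuity of $\kappa$ gives
$$\limsup_{\lambda\to\infty}n\,RE^\circ(\lambda,\lambda^a)\le\frac{2\kappa(b)}{\pi^2a},$$
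which matches the lower bound. For $a=1$, the lower bound needed no age constraint, and a diagonal choice of $\epsilon$ and $\gamma$ together with (13) gives $\bar A\to2$. ∎
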